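\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\vc}[1]{\underline{#1}}
\newcommand{\rvc}[1]{\underline{\mathsf{#1}}}
\newcommand{\NA}{\mathcal{N}(N,\epsilon)}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{ORBGRAND Achieves the Dispersion and the Random Coding Exponent of Every Binary-Input Memoryless Channel via Multiple Rank Companding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordered reliability bits GRAND (ORBGRAND) and its variants query a precomputed list of error patterns, using only hard decisions and the ranks of the reliabilities. Li and Zhang proved, under regularity assumptions, that one variant, CDF-ORBGRAND, achieves the symmetric capacity. In this work the lists of many companders are merged into one. On every binary-input memoryless channel, the resulting decoder comes within $O(N^{1/5})$ nats of the normal approximation at blocklength $N$ and, with a rate-dependent list, attains the random coding exponent. A constant offset of the log-likelihood ratios handles nonuniform inputs, so the Shannon capacity is reached. In the worst case over channels, no code and no rank-based decoder improves on the order $N^{1/5}$. A channel-independent list gives the same results with $N^{1/3}$, which is the optimal worst-case order for such lists under random coding. For CDF-ORBGRAND itself, with uniform inputs and under moment and regularity conditions, it is shown that the second- and third-order rates of maximum-likelihood random coding are attained, while the error exponent is strictly smaller. The achievable normal approximation is also extended to bit-interleaved coded modulation.
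\end{abstract}

\section{Introduction}

Guessing random additive noise decoding (GRAND) \cite{grand} tests error patterns (EPs) one after another until a codeword is found. Soft GRAND (SGRAND) \cite{sgrand} orders the EPs by the magnitudes of the log-likelihood ratios (LLRs). It is a maximum-likelihood (ML) decoder, but it needs a new order for each received block. ORBGRAND \cite{orb} keeps only the ranks of the magnitudes, so that one list, computed offline, serves all blocks. This raises the question of how much is lost by keeping only the ranks.

Liu \emph{et al.} \cite{almost} showed that the rate loss of ORBGRAND is small on the additive white Gaussian noise (AWGN) channel. Li and Zhang \cite{source} passed the ranks through the inverse cumulative distribution function (CDF) of the reliability, and proved that the resulting CDF-ORBGRAND achieves the symmetric capacity. Their theorem bounds the loss by $o(N)$ nats per block, for uniform inputs, light-tailed outputs, and a continuous reliability distribution without gaps. They later obtained third-order expansions for uncompanded ORBGRAND and for SGRAND \cite{finite,abandon}; the first term for ORBGRAND is in general below capacity. Wan and Zhang \cite{wan} gave exact error probability expressions for precomputed lists and identified the best ordering of a given set of EPs. Random coding exponents have been attained by universal guessing on discrete additive channels (see, e.g., \cite{miyamoto}), and by Razeghi \cite{razeghi} on soft-output channels with query orders that use the output values. To our knowledge, it has remained open whether ranks suffice for the dispersion or the random coding exponent of a general binary-input channel.

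In this paper we show that they do, and we determine the worst-case order of the loss. The decoder, called multiply companded ORBGRAND (MC-ORBGRAND), merges the lists of a bank of companders into one precomputed list. Theorem~\ref{thm:main} improves \cite[Thm.~1]{source} in four respects: the loss falls from $o(N)$ to $O(N^{1/5})$ nats, the random coding exponent is attained, the regularity assumptions are removed, and an offset of the LLRs replaces the symmetric capacity by the Shannon capacity. At a loss of $O(N^{1/3})$ nats the list can be made independent of the channel, although the hard decisions and ranks are still those of the true LLRs. Theorem~\ref{thm:converse} shows that both orders are optimal in the worst case over channels, the first for all codes and the second for random codes.

We then return to CDF-ORBGRAND. Under conditions that hold for the AWGN and Rayleigh fading channels, Theorem~\ref{thm:cdf} shows that it loses only $O(1)$ nats at a fixed error probability, but that its random coding exponent is too small at every positive rate below the symmetric capacity. Theorem~\ref{thm:bicm} strengthens the result of \cite{source} for bit-interleaved coded modulation (BICM).

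Several ideas come from earlier work. Merging decoders is due to Feder and Lapidoth \cite{feder}, and mixtures over posterior grids are used for soft GRAND in \cite{razeghi}. Our cost of a bank is modeled on the index of resolvability \cite{barron}. The order $N^{1/3}$ comes from the classical entropy bound for monotone functions \cite{vdvw} and is familiar from online isotonic regression \cite{kotlowski}; its converse follows the method of \cite{merhav}. In statistics, H\'ajek \cite{hajek} showed that ranks can preserve large deviation efficiency. The main new steps are the bank of cost $N^{1/5}$ and the matching converse.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} treats MC-ORBGRAND and the converse, Section~\ref{sec:cdf} treats CDF-ORBGRAND, and Section~\ref{sec:bicm} treats BICM. Section~\ref{sec:concl} concludes, and the appendices contain the technical proofs.

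\section{Preliminaries}\label{sec:prelim}

As in \cite{source}, random variables are set in sans-serif font and vectors are underlined. We write $Q$ for the Gaussian tail function and $\sigma(a)=1/(1+e^a)$. The law of independent Bernoulli variables with means $\vc p=[p_1,\dots,p_n]$ is denoted by $\pi_{\vc p}$. Error probabilities are averaged over equiprobable messages.

\subsection{System Model}

The channel is memoryless with input alphabet $\{+1,-1\}$. Its output has densities $q^+$ and $q^-$ with respect to a $\sigma$-finite measure on an arbitrary space. The LLR is $\rv T=\ln(q^+(\rv Y)/q^-(\rv Y))\in[-\infty,\infty]$. Fix an input distribution $P$ with $P(\pm1)>0$. For $\rho\in[0,1]$ and $s=1/(1+\rho)$, put
\[
\Sigma_\rho(y)=\sum_xP(x)q^x(y)^s,\qquad
\imath_\rho(x,y)=\ln\frac{q^x(y)^s}{\Sigma_\rho(y)},\qquad
E_0(\rho)=-\ln\int\Sigma_\rho(y)^{1+\rho}\,\mathrm dy .
\]
For vectors, $\imath_\rho$ is summed over the coordinates. The random coding exponent \cite{gallager} is $E_r(R)=\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\}$.

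The information density $\imath=\imath_0$ has all moments, since $\imath\le-\ln P(x)$ and $\Pr[\imath<-t\mid\rv X=x]\le e^{-t}$. With $I=\E[\imath]$ and $V=\E[\var(\imath\mid\rv X)]$, the normal approximation is
\[
\NA=NI-\sqrt{NV}\,Q^{-1}(\epsilon).
\]
When the capacity is positive and $P$ achieves it, $I$ is the capacity and $V$ is the dispersion. For finite-output and for output-symmetric channels, the logarithm of the largest code size with error probability $\epsilon$ is then $\NA+O(\ln N)$ \cite{ppv}.

\subsection{GRAND and Its Variants}

Given an offset $b$, the receiver forms the hard decisions $\mathrm{sgn}(\rv T_i+b)$, with $\mathrm{sgn}(0)=1$. It ranks the reliabilities $|\rv T_i+b|$ in increasing order, breaking ties by position. For uniform inputs we always take $b=0$, as in \cite{source}. A decoder is \emph{rank-based} if it observes only the hard decisions and the ranks.

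An EP is a vector $\vc z\in\{0,1\}^N$, where $z_r=1$ flips the hard decision of rank $r$. The EP that restores the transmitted word is denoted by $\rvc Z$. A \emph{list} is a bijection $G:\{0,1\}^N\to\{1,\dots,2^N\}$. The decoder queries the EPs in this order and stops at the first codeword. A \emph{compander} $0\le\gamma_1\le\dots\le\gamma_N$ gives a list by sorting $\sum_r\gamma_rz_r$, with ties in any order. ORBGRAND uses $\gamma_r=r$. CDF-ORBGRAND uses $\gamma_r=\Psi^{-1}(r/(N+1))$, where $\Psi$ is the CDF of $|\rv T|$ and $\Psi^{-1}(u)=\inf\{t\ge0:\Psi(t)>u\}$.

If $M$ codewords are drawn independently and uniformly from $\mathcal T\subseteq\{\pm1\}^N$, the union bound shows that the ensemble error probability satisfies
\begin{equation}\label{eq:union}
\bar\epsilon\le\E\min\{1,\,MG(\rvc Z)/|\mathcal T|\}.
\end{equation}
This remains true if the decoder gives up after $\lceil|\mathcal T|/M\rceil$ queries. The case $\mathcal T=\{\pm1\}^N$ is called the \emph{i.i.d.\ ensemble}. There each competing codeword is queried before the true one with probability $(G(\rvc Z)-1)2^{-N}$, so
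\begin{equation}\label{eq:lower}
\bar\epsilon\ge\E\left[1-\exp\{-(M-1)(G(\rvc Z)-1)2^{-N}\}\right].
\end{equation}

\begin{definition}
A \emph{bank} of length $n$ is a countable family of nonincreasing vectors $\vc u^{\,a}\in[0,\frac12]^n$, with weights $\omega_a>0$ such that $\sum_a\omega_a\le1$. \emph{MC-ORBGRAND} lists the EPs in nonincreasing order of
$\varphi(\vc z)=\max_a\omega_a\pi_{\vc u^{\,a}}(\vc z)$.
\end{definition}

Up to a constant depending on $a$, $-\ln(\omega_a\pi_{\vc u^{\,a}}(\vc z))$ is the metric of the compander $\gamma_r=\ln((1-u^a_r)/u^a_r)\in[0,\infty]$. Thus MC-ORBGRAND merges companded ORBGRAND lists, and the merged list does not depend on the channel output. Since $\sum_{\vc z}\varphi(\vc z)\le1$,
\begin{equation}\label{eq:kraft}
G(\vc z)\le1/\varphi(\vc z).
\end{equation}

\section{Dispersion- and Exponent-achieving Property of MC-ORBGRAND}\label{sec:main}

A single compander follows the typical profile of the sorted reliabilities. A bank can also follow their fluctuations, at the price of the weights $\omega_a$.

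\begin{example}
Let $|\rv T|$ take two values with equal probability. The sorted reliabilities form one step, at a binomially distributed rank. CDF-ORBGRAND places the step in the middle, and so gives the wrong weight to about $\sqrt N$ positions. A bank of all $N+1$ steps always contains the right profile, with $\ln(1/\omega_a)=\ln(N+1)$.
\end{example}

With $k$ small steps, a step of height $1/k$ affects the EP noticeably once it moves by $k^2$ ranks, while the spacing of the steps fluctuates by $\sqrt{N/k}$ ranks. These scales meet at $k=N^{1/5}$. The next two theorems show that this is the worst case.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following hold for every binary-input memoryless channel and every $P$, under MC-ORBGRAND with offset $b=(1+\rho)\ln(P(+1)/P(-1))$.
\begin{enumerate}
\item[(a)] Let $\rho=0$ and $0<\epsilon<1$. For all sufficiently large $N$, there are a bank and a code of size $M$ with error probability at most $\epsilon$ and
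\[
\ln M\ge NI-\sqrt{NV}\,Q^{-1}(\epsilon)-cN^{1/5}.
\]
\item[(b)] Let $R>0$ and let $\rho$ attain $E_r(R)$. For every $N$, there are a bank and a code of size $\lceil e^{NR}\rceil$ with error probability at most $\exp\{-NE_r(R)+cN^{1/5}\}$.
\item[(c)] The banks in (a) and (b) depend only on the channel, $P$, $\rho$ and $N$. With $cN^{1/3}$ in place of $cN^{1/5}$, both parts hold with one bank that depends on $N$ alone.
\end{enumerate}
For uniform $P$, the exponential bounds also hold for the average over the i.i.d.\ ensemble.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof}.
\end{IEEEproof}

For the converse, let $\mathcal B$ be the following class of output-symmetric channels. At each use, a state is drawn from a continuous distribution on $[\frac18,\frac38]$, the input is flipped with that probability, and the receiver sees the resulting bit and the state. We take $P$ uniform and $b=0$. ML decoding achieves $\ln M\ge\NA-O(\ln N)$ uniformly over $\mathcal B$ (see Appendix~\ref{app:converse}).

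\begin{theorem}\label{thm:converse}
Fix $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] For every sufficiently large $N$, there is a channel in $\mathcal B$ on which every code with error probability at most $\epsilon$ under any rank-based decoder has $\ln M\le\NA-N^{1/5}/200$.
\item[(b)] There are a fixed channel in $\mathcal B$ and $c'>0$ such that, for all sufficiently large $N$, every such code has $\ln M\le\NA-c'N^{1/5}/(\ln N)^2$.
\item[(c)] For every sufficiently large $N$ and every list, there is a channel in $\mathcal B$ on which the i.i.d.\ ensemble has $\bar\epsilon\le\epsilon$ only if $\ln M\le\NA-N^{1/3}/400$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

\subsection{Proof of Main Result}\label{sec:proof}

Given a bank, define the \emph{cost} of a nonincreasing vector $\vc p\in[0,\frac12]^n$ as
\[
\Gamma(\vc p)=\inf\Big\{\ln\frac1{\omega_a}+8\sum_{r=1}^n\big(\sqrt{u^a_r}-\sqrt{p_r}\big)^2\;:\;u^a_r\ge p_r\text{ for all }r\Big\}.
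\]
The following lemmas are proved in Appendix~\ref{app:banks}. In them $c_0$ is an absolute constant.

\begin{lemma}\label{lem:chi}
If $0\le p_r\le u_r\le\frac12$ for all $r$ and $\rvc Z\sim\pi_{\vc p}$, then
$\E[\pi_{\vc p}(\rvc Z)/\pi_{\vc u}(\rvc Z)]\le\exp\{8\sum_r(\sqrt{u_r}-\sqrt{p_r})^2\}$.
\end{lemma}

\begin{lemma}\label{lem:universal}
For every $n$ there is a bank with $\Gamma(\vc p)\le c_0n^{1/3}$ for all nonincreasing $\vc p\in[0,\frac12]^n$.
\end{lemma}

\begin{lemma}\label{lem:matched}
Draw $N$ independent vectors from an arbitrary law on $[0,\frac12]^m$, and let $\rvc p$ consist of their $mN$ entries in nonincreasing order. There is a bank, depending only on this law and $N$, with $\E[e^{\Gamma(\rvc p)/m}]\le e^{c_0N^{1/5}}$.
\end{lemma}

Only $m=1$ is needed in this section. Let $\PP$ be the law of $(\rv X,\rv Y)$ under input $P$, and define $\PP_\rho$ by
\begin{equation}\label{eq:tilt}
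\mathrm d\PP_\rho/\mathrm d\PP=e^{E_0(\rho)-\rho\imath_\rho}.
\end{equation}
Since $1-s\rho=s$, the density of $\PP_\rho$ is $e^{E_0(\rho)}\Sigma_\rho(y)^{1+\rho}\cdot P(x)e^{\imath_\rho(x,y)}$. Hence $\PP_\rho$ is a probability law. Its posterior is $P(x)e^{\imath_\rho(x,y)}$, which has log-odds $s(t+b)$. So under $\PP_\rho$, given $\rv Y$, the hard decision is wrong with probability $\sigma(s|\rv T+b|)$.

Let $\rvc p$ list these probabilities for the $N$ positions in rank order, which makes it nonincreasing. Under $\PP_\rho^N$, the conditional law of $\rvc Z$ given $\rvc Y$ is $\pi_{\rvc p}$, and
\begin{equation}\label{eq:post}
\pi_{\rvc p}(\rvc Z)=P^N(\rvc X)\,e^{\imath_\rho(\rvc X,\rvc Y)}.
\end{equation}
Use either the bank of Lemma~\ref{lem:matched} for $\PP_\rho$, with $L_N=e^{c_0N^{1/5}}$, or the bank of Lemma~\ref{lem:universal}, with $L_N=e^{c_0N^{1/3}}$. Put $\Lambda=\pi_{\rvc p}(\rvc Z)/\varphi(\rvc Z)$. Lemma~\ref{lem:chi} gives $\E_\rho[\Lambda\mid\rvc Y]\le e^{\Gamma(\rvc p)}$, and therefore
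\begin{equation}\label{eq:Lambda}
\E_\rho[\Lambda]\le L_N .
\end{equation}

Let $\mathcal T$ be the type class of largest probability under $P^N$. Then $P^N$ is constant on $\mathcal T$ and $P^N(\mathcal T)\ge1/(N+1)$. Thus $1/|\mathcal T|\le(N+1)P^N(\vc x)$ for $\vc x\in\mathcal T$. Write $\E_{\mathcal T}$ for expectation with the input uniform on $\mathcal T$; for nonnegative variables it is at most $N+1$ times the expectation under $\PP^N$. By \eqref{eq:union}, \eqref{eq:kraft} and \eqref{eq:post},
\begin{equation}\label{eq:master}
\bar\epsilon\le\E_{\mathcal T}\min\big\{1,\,(N+1)M\Lambda\,e^{-\imath_\rho(\rvc X,\rvc Y)}\big\}.
\end{equation}

For (b), we use $\min\{1,x\}\le x^\rho$, then \eqref{eq:tilt}, and then Jensen's inequality with \eqref{eq:Lambda}:
\[
\bar\epsilon\le(N+1)^2M^\rho e^{-NE_0(\rho)}\,\E_\rho[\Lambda^\rho]\le2(N+1)^2L_N\,e^{-NE_r(R)}.
\]
For uniform $P$ the same steps apply with $\mathcal T=\{\pm1\}^N$.

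For (a), $\PP_0=\PP$. By Markov's inequality, $\Lambda>N(N+1)L_N$ has probability at most $1/N$ when the input is uniform on $\mathcal T$. So \eqref{eq:master} yields
\[
\bar\epsilon\le\frac2N+\Pr\nolimits_{\mathcal T}\big[\imath(\rvc X,\rvc Y)<\ln\big(N^2(N+1)^2L_NM\big)\big].
\]
A word in $\mathcal T$ has $NP(+1)+O(1)$ entries equal to $+1$. Given such a word, $\imath(\rvc X,\rvc Y)$ is a sum of independent terms with bounded third moments, total mean $NI+O(1)$ and total variance $NV+O(1)$. By the Berry--Esseen theorem, it falls below $\NA-\ln N$ with probability at most $\epsilon-2/N$ for large $N$. If $V=0$, the sum is constant and the same holds. Hence $\ln M=\NA-\ln L_N-O(\ln N)$ is achievable.

In both parts, some code is at least as good as the ensemble average, and the logarithmic terms are absorbed in $c$. The two choices of bank give (c). This proves Theorem~\ref{thm:main}.

\section{Refined Analysis of CDF-ORBGRAND}\label{sec:cdf}

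We next determine how much of Theorem~\ref{thm:main} the single compander of \cite{source} achieves. Let $P$ be uniform and $V_0=\var(\imath)$. Let $\bar\epsilon_{\rm CDF}(N,M)$ be the error probability of CDF-ORBGRAND on the i.i.d.\ ensemble, and let $M_{\rm CDF}$ be the largest $M$ for which it is at most $\epsilon$.

\begin{theorem}\label{thm:cdf}
Suppose that $I>0$, and fix $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] If $\E|\rv T|^5<\infty$ and the support of $|\rv T|$ is an interval, then
\[
\ln M_{\rm CDF}\ge NI-\sqrt{NV_0}\,Q^{-1}(\epsilon)-o(\sqrt N).
\]
\item[(b)] If $f(x)=\Psi^{-1}(1-e^{-x})$ is finite and Lipschitz on $[0,\infty)$, then
\[
\ln M_{\rm CDF}\ge NI-\sqrt{NV_0}\,Q^{-1}(\epsilon)+\tfrac12\ln N-O(1).
\]
\item[(c)] If $|\rv T|$ has finite moments of all orders and is not almost surely constant, then for every $0<R<I$,
\[
\limsup_{N\to\infty}-\frac1N\ln\bar\epsilon_{\rm CDF}(N,\lceil e^{NR}\rceil)<E_r(R).
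\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:cdf}.
\end{IEEEproof}

The hypotheses of (a) and (c) follow from Assumptions 1--3 of \cite{source}, provided the LLR is bounded on bounded sets. The hypothesis of (b) holds if $|\rv T|$ has a density that is at least a positive multiple of $1-\Psi$ on $[0,\infty)$. This covers the AWGN channel, where $|\rv T|$ is folded normal, and Rayleigh fading known at the receiver, where it is a mixture of two exponentials.

The expansion in (b) is that of SGRAND \cite{abandon}. For output-symmetric channels $V_0=V$, and it meets the converse of \cite{ppv} for all codes and decoders up to $O(1)$. In contrast, (c) and Theorem~\ref{thm:main} show that at a fixed rate even the channel-independent list has an exponentially smaller ensemble error probability than CDF-ORBGRAND.

\section{Application of MC-ORBGRAND in BICM}\label{sec:bicm}

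\subsection{BICM System Model}

Each of $N$ uses of a memoryless channel carries $m$ independent uniform bits, with $m$ fixed. Let $q_j^\pm$ be the output density given that the $j$-th bit is $\pm1$, and let $\rv T_{i,j}=\ln(q_j^+(\rv Y_i)/q_j^-(\rv Y_i))$. All $mN$ reliabilities are ranked together, and ideal interleaving is not assumed. Put
\[
\jmath=\sum_{j=1}^m\ln\frac{2q_j^{\rv X_j}(\rv Y)}{q_j^+(\rv Y)+q_j^-(\rv Y)} .
\]
Its mean is the BICM capacity $C^{\rm BICM}$ \cite{caire}, and we denote its variance by $V^{\rm BICM}$.

\subsection{Rate Analysis}

\begin{theorem}\label{thm:bicm}
For every such system and every $0<\epsilon<1$, MC-ORBGRAND achieves error probability at most $\epsilon$ with
\[
\ln M\ge NC^{\rm BICM}-\sqrt{NV^{\rm BICM}}\,Q^{-1}(\epsilon)-O(N^{1/5}).
\]
With $O(N^{1/3})$ in place of $O(N^{1/5})$, a list depending only on $mN$ suffices.
\end{theorem}
\begin{IEEEproof}
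Let $\rvc p$ list the values $\sigma(|\rv T_{i,j}|)$ in rank order, and let $\Lambda=\pi_{\rvc p}(\rvc Z)/\varphi(\rvc Z)$. Then $\pi_{\rvc p}(\rvc Z)=2^{-mN}\exp(\sum_i\jmath_i)$. Given $\rvc Y$, the errors on a fixed bit level $j$ are independent with means $\sigma(|\rv T_{i,j}|)$. Applying H\"older's inequality across the $m$ levels and Lemma~\ref{lem:chi} within each gives $\E[\Lambda^{1/m}\mid\rvc Y]\le e^{\Gamma(\rvc p)/m}$.

Thus $\E[\Lambda^{1/m}]\le L_N$, where $\ln L_N$ is $O(N^{1/5})$ by Lemma~\ref{lem:matched} or $O(N^{1/3})$ by Lemma~\ref{lem:universal}. On the i.i.d.\ ensemble, \eqref{eq:union}, \eqref{eq:kraft} and Markov's inequality give
\[
\bar\epsilon\le\frac2N+\Pr\Big[\sum_i\jmath_i<\ln\big(NM(NL_N)^m\big)\Big].
\]
The $\jmath_i$ are i.i.d.\ with finite moments, so the proof ends as for Theorem~\ref{thm:main}(a).
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

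On every binary-input memoryless channel, a precomputed list applied to the ranks of suitably offset LLRs achieves the capacity, the dispersion and the random coding exponent. The worst-case loss from using ranks is of order $N^{1/5}$ nats per block. Under random coding it rises to order $N^{1/3}$ when the list may not depend on the channel.

These results are asymptotic. The constant in Theorem~\ref{thm:main} is large, and we have not studied the cost of generating the merged list. It remains open whether the logarithmic factor in Theorem~\ref{thm:converse}(b) is needed, and whether Theorem~\ref{thm:converse}(c) extends to all codes.

\appendices

\section{Proofs of Lemmas \ref{lem:chi}, \ref{lem:universal}, and \ref{lem:matched}}\label{app:banks}

\subsection{Proof of Lemma \ref{lem:chi}}

The expectation factors over $r$. A factor equals $1$ if $u_r=0$, and otherwise equals $1+(u_r-p_r)^2/(u_r(1-u_r))$. The claim follows from $(u_r-p_r)^2\le4u_r(\sqrt{u_r}-\sqrt{p_r})^2$ and $1-u_r\ge\frac12$.

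\subsection{Proof of Lemma \ref{lem:universal}}

Any real vector $\vc h$ defines an admissible member of a bank by
\begin{equation}\label{eq:mono}
u_r=\min\{\tfrac12,h_1^2,\dots,h_r^2\}.
\end{equation}
If $\vc p\in[0,\frac12]^n$ is nonincreasing and $h_r\ge\sqrt{p_r}$ for all $r$, then $\sqrt{p_r}\le\sqrt{u_r}\le h_r$. Apply \eqref{eq:mono} to the vectors of Lemma~\ref{lem:bracket} in Appendix~\ref{app:support}, with $J=\{1,\dots,n\}$ and $k=\lceil n^{1/3}\rceil$, and give them equal weights. Then $\Gamma(\vc p)\le Kk+8n/k^2\le(2K+8)n^{1/3}$.

\subsection{Proof of Lemma \ref{lem:matched}}

We describe the empirical process coarsely, which confines $\sqrt{\rv p_r}$ to a band. Lemma~\ref{lem:bracket} is then used only where the band is wide.

\emph{The description.} Let $k=\lceil N^{1/5}\rceil$. For $t\in[0,1]$ put $\rv B(t)=\#\{r:\sqrt{\rv p_r}>t\}$ and $\alpha(t)=\rv B(t)-\E\rv B(t)$, so that
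\[
\sqrt{\rv p_r}=\int_0^1\ind(r\le\rv B(t))\,\mathrm dt .
\]
For $j=1,\dots,k$ define
\[
\rv D_j=\sup_{(j-1)/k\le t\le j/k}|\alpha(t)-\alpha(j/k)|,\qquad
d_j=\lceil\rv D_j/k^2\rceil,\qquad a_j=\lfloor\alpha(j/k)/k^2\rfloor .
\]
Then $a_k=0$ and $|a_{j-1}-a_j|\le d_j$ for $j\ge2$. Call any integer sequence $(a_j,d_j)_{j\le k}$ with these properties and $d_j\ge0$ a \emph{label}. Give it the weight $\prod_j(\frac12\,6^{-d_j})$, and put $S=\sum_j(d_j+1)\ge k$. At most $\prod_j(2d_j+1)\le\prod_j3^{d_j}$ labels share the same $(d_j)$. So the weights sum to at most $1$, and each is at least $e^{-2S}$.

\emph{The bank.} For a label and $(j-1)/k<t\le j/k$, put
\[
B^\pm(t)=\E\rv B(t)+k^2\big(a_j\pm(d_j+1)\big),\qquad h_r^\pm=\int_0^1\ind(r\le B^\pm(t))\,\mathrm dt .
\]
The interval $(B^-(t),B^+(t)]$ contains $2k^2(d_j+1)$ integers, so
\begin{equation}\label{eq:width}
\sum_r(h_r^+-h_r^-)\le2kS .
\end{equation}
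Hence $J=\{r:h_r^+-h_r^->1/k\}$ has at most $2k^2S$ elements. Take all vectors $\vc h$ that equal $\vc h^+$ outside $J$ and equal one of the at most $e^{Kk}$ vectors of Lemma~\ref{lem:bracket} on $J$. Convert them by \eqref{eq:mono}, and divide the weight of the label equally among them. Doing this for every label defines the bank.

\emph{The cost.} For the label of the actual sample, $B^-\le\rv B\le B^+$, and so $h_r^-\le\sqrt{\rv p_r}\le h_r^+$. By \eqref{eq:width} and Lemma~\ref{lem:bracket}, one of its vectors satisfies $h_r\ge\sqrt{\rv p_r}$ for all $r$ and
\[
\sum_r(h_r-\sqrt{\rv p_r})^2\le\frac1k\sum_{r\notin J}(h_r^+-h_r^-)+\frac{|J|}{k^2}\le4S .
\]
With $\lambda=34+K$ and $\eta=\lambda/k^2$, it follows that
\begin{equation}\label{eq:cost}
\Gamma(\rvc p)\le2S+Kk+32S\le\lambda S\le2\lambda k+\eta\sum_j\rv D_j .
\end{equation}

\emph{The exponential moment.} First let $m=1$. Replace the sample size by a Poisson variable of mean $N$, keeping the centering of $\alpha$. The $\rv D_j$ become independent. Each is stochastically at most $\sup_{\tau\le N\mu_j}|\rv M_\tau|$, where $\rv M$ is a compensated Poisson process of unit rate and $\mu_j$ is the probability that the square root of a sample lies in $((j-1)/k,j/k]$. Doob's $L^2$ inequality for the submartingales $e^{\pm\eta\rv M_\tau/2}$ gives
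\[
\E e^{\eta\rv D_j}\le8\exp\{N\mu_j(e^\eta-1-\eta)\}.
\]
Moreover $\sum_j\mu_j\le1$ and $N(e^\eta-1-\eta)\le N\eta^2e^\lambda\le\lambda^2e^\lambda k$. By Lemma~\ref{lem:poisson}, a sample of size $N$ therefore satisfies
\begin{equation}\label{eq:moment}
\E e^{\eta\sum_j\rv D_j}\le e\sqrt N\,8^k\exp(\lambda^2e^\lambda k).
\end{equation}
For general $m$, $\rv D_j$ is at most the sum of the corresponding quantities for the $m$ coordinates. By H\"older's inequality, $\E e^{(\eta/m)\sum_j\rv D_j}$ is again bounded by the right side of \eqref{eq:moment}. Together with \eqref{eq:cost}, this proves the lemma.

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

For a channel in $\mathcal B$, the hard decisions are the received bits, and the ranks sort the states into a decreasing vector $\rvc p$. Given $\rvc p$, we have $\rvc Z\sim\pi_{\rvc p}$. The message, the sorting permutation and the pair $(\rvc p,\rvc Z)$ are independent.

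The variable $\rv S=\ln(2^N\pi_{\rvc p}(\rvc Z))$ is a sum of $N$ i.i.d.\ terms with mean $I$ and variance $V$. Uniformly over $\mathcal B$, these terms are bounded, and $I$ and $V$ are bounded away from zero. SGRAND finds $\rvc Z$ within $2^Ne^{-\rv S}$ queries, so the union bound and the Berry--Esseen theorem give the ML performance stated before Theorem~\ref{thm:converse}. The Berry--Esseen theorem also gives, uniformly over $\mathcal B$,
\begin{equation}\label{eq:BE}
\Pr[\rv S\le x]\le\epsilon+2/N\quad\Longrightarrow\quad x\le\NA+O(1).
\end{equation}

\subsection{Parts (a) and (b)}

Divide $[\frac18,\frac38]$ into intervals, called cells, and let the state be uniform on the union of their middle halves. Its density there is $8$. Let $P_Z$ be the marginal law of $\rvc Z$.

\begin{lemma}\label{lem:comb}
If $k+1$ consecutive cells have length $4\delta$, where $\delta\ge8N^{-1/5}$, then
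\[
\Pr\big[\pi_{\rvc p}(\rvc Z)\le2^kP_Z(\rvc Z)\big]\le2ke^{-128N\delta^2}+4\sqrt N\,2^{-k}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\tau_1>\dots>\tau_k$ be the boundaries between these cells. Every state is at distance at least $\delta$ from each $\tau_j$, and each of the cells has probability $16\delta$. Let $\rv B_j$ be the number of states above $\tau_j$. The windows $W_j=\{r:-8N\delta<r-\E\rv B_j\le8N\delta\}$ are disjoint subsets of $\{1,\dots,N\}$. By Hoeffding's inequality, $\rv B_j\in W_j$ for all $j$ except with probability $2ke^{-128N\delta^2}$.

Let $\hat b_j(\vc z)$ be the smallest maximizer of $\sum_{i\le r}(z_i-\tau_j)$ over $r\in W_j$. It depends only on the entries of $\vc z$ in $W_j$. Call $j$ \emph{located} if $|\hat b_j(\rvc Z)-\rv B_j|<3/\delta^2$, and let $\mathcal A$ be the event that at least $k/2$ indices are located.

Condition on $\rvc p$, with $\rv B_j\in W_j$ for all $j$. If $j$ is not located, then for some $t\ge3/\delta^2$ one of the sums
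\[
\sum_{i=\rv B_j+1}^{\rv B_j+t}(\rv Z_i-\tau_j),\qquad\sum_{i=\rv B_j-t+1}^{\rv B_j}(\tau_j-\rv Z_i)
\]
is nonnegative. The summands $\xi$ are independent, have mean at most $-\delta$, and lie in an interval of length one. Hoeffding's lemma gives $\E e^{4\delta\xi}\le e^{-2\delta^2}$. By the maximal inequality for nonnegative supermartingales, $j$ fails to be located with probability at most $2e^{-6}<1/64$. These failures are conditionally independent, so
\[
\Pr[\mathcal A^c]\le2ke^{-128N\delta^2}+2^k64^{-k/2}=2ke^{-128N\delta^2}+4^{-k}.
\]

Now let $\rvc p$ and $\rvc Z$ be independent with the same marginals, and fix $\rvc Z$. With a Poisson sample size, $\rv B_1,\rv B_2-\rv B_1,\dots$ are independent Poisson variables with means at least $16N\delta$. By Lemma~\ref{lem:poisson}, given $\rv B_1,\dots,\rv B_{j-1}$, the index $j$ is located with probability at most $7\delta^{-2}(16N\delta)^{-1/2}<1/64$. Returning to sample size $N$, we find that $\mathcal A$ has probability at most $e\sqrt N\,4^{-k}$ under the product law.

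The density of the joint law with respect to the product law is $\pi_{\vc p}(\vc z)/P_Z(\vc z)$. Hence the probability in the lemma is at most $\Pr[\mathcal A^c]+2^ke\sqrt N\,4^{-k}$, which gives the claim.
\end{IEEEproof}

Consider any code and any rank-based decoder, which we may take to be deterministic. We argue as in \cite{verdu}. Fix the permutation. For each message, EPs correspond bijectively to hard-decision vectors, and the decoding regions are disjoint. So at most $2^N$ pairs of a message and an EP are decoded correctly. Consequently, correct decoding together with $P_Z(\rvc Z)\le M2^{-N}/N$ has probability at most $1/N$.

If $k/\ln N\to\infty$, the bound in Lemma~\ref{lem:comb} is below $1/N$ for large $N$. Then
\[
\epsilon\ge\Pr\big[P_Z(\rvc Z)\le M2^{-N}/N\big]-\frac1N\ge\Pr[\rv S\le\ln M+k\ln2-\ln N]-\frac2N ,
\]
and \eqref{eq:BE} gives $\ln M\le\NA-k\ln2+O(\ln N)$.

For (a), use $k+1=\lfloor N^{1/5}/128\rfloor$ equal cells. Then $\delta=1/(16(k+1))\ge8N^{-1/5}$, and $(\ln2)/128>1/200$.

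For (b), split $[\frac18,\frac38]$ into intervals of lengths $1/(4\ell(\ell+1))$, $\ell\ge1$, and split the $\ell$-th into $2^\ell$ equal cells. Given $N$, take the largest $\ell$ with $\delta=2^{-\ell}/(16\ell(\ell+1))\ge8N^{-1/5}$. Then $k=2^\ell-1$ is of order $N^{1/5}/(\ln N)^2$.

\subsection{Part (c)}

Let $k=\lfloor N^{1/3}/20\rfloor$. By the Gilbert--Varshamov bound, there is $\Theta\subseteq\{0,1\}^k$ with $|\Theta|\ge e^{k/8}$ and minimum distance at least $k/4$. For $\theta\in\Theta$, let the state be $p_\theta(\rv U)$, where $\rv U$ is uniform on $[0,1]$ and
\[
p_\theta(u)=\frac38-\frac u4+\frac{\theta_j}8\min\Big\{u-\frac{j-1}k,\frac jk-u\Big\},\qquad\frac{j-1}k\le u\le\frac jk .
\]
Each $p_\theta$ decreases strictly from $\frac38$ to $\frac18$. So these channels lie in $\mathcal B$, and their ranks are those of $\rvc U$, whatever $\theta$ is.

For distinct $\theta,\theta'\in\Theta$ we have $\int(p_\theta-p_{\theta'})^2\ge1/(3072k^2)$. The Bhattacharyya coefficient of two Bernoulli laws is at most $1-(p-p')^2/2$. Hence the ML estimate $\hat\theta$ of $\theta$ from $(\rvc U,\rvc Z)$ errs with probability at most $2^k\exp(-N/(6144k^2))\le(2/e)^k$.

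Fix $\rvc U$. Each $\vc z$ has $\hat\theta=\theta$ for just one $\theta$, and therefore
\[
\sum_{\theta\in\Theta}\Pr\nolimits_\theta\big[\hat\theta=\theta,\ G(\rvc Z)\pi_{\rvc p}(\rvc Z)\le e^{k/16}\big]\le\sum_{\vc z}\frac{e^{k/16}}{G(\vc z)}\le(N+1)e^{k/16}.
\]
Averaging over $\rvc U$, we find a $\theta$ for which $G(\rvc Z)>e^{k/16}2^Ne^{-\rv S}$ except with probability $(N+1)e^{-k/16}+(2/e)^k=o(1/N)$. On this event $G(\rvc Z)\ge2$. We may assume $M\ge2$, so that $(M-1)(G(\rvc Z)-1)\ge MG(\rvc Z)/4$. Then \eqref{eq:lower} gives
\[
\bar\epsilon\ge\Pr[\rv S\le\ln M+k/16-\ln N]-e^{-N/4}-o(1/N),
\]
and \eqref{eq:BE} completes the proof.

\section{Proof of Theorem \ref{thm:cdf}}\label{app:cdf}

Let $\rv A_1\le\dots\le\rv A_N$ be the sorted reliabilities and $\gamma_r=\Psi^{-1}(r/(N+1))$. By monotonicity, $\sum_r\gamma_r^j\le(N+1)\E|\rv T|^j$ for $j\ge1$. Define
\[
\rv D=\sum_{r=1}^Ne^{-\min(\rv A_r,\gamma_r)}(\rv A_r-\gamma_r)^2,\qquad\Delta_N=\E\rv D .
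\]

\subsection{Parts (a) and (b)}

Both parts follow from the next two lemmas, since their hypotheses imply $\E|\rv T|^3<\infty$.

\begin{lemma}
If $I>0$, $\E|\rv T|^3<\infty$ and $\Delta_N=o(\sqrt N)$, then
$\ln M_{\rm CDF}\ge NI-\sqrt{NV_0}\,Q^{-1}(\epsilon)+\frac12\ln N-O(1+\Delta_N)$.
\end{lemma}
\begin{IEEEproof}
For weights $\vc w$ put $\ell_w(\vc z)=\sum_r[w_rz_r+\ln(1+e^{-w_r})]$. Then $\ell_{\rv A}(\rvc Z)=N\ln2-\imath(\rvc X,\rvc Y)$. Given $\rvc Y$, the $\rv Z_r$ are independent with means $\sigma(\rv A_r)$. We compare the conditional laws of $\ell_{\rv A}(\rvc Z)$ and $\ell_\gamma(\rvc Z)$.

The function $w\mapsto w\sigma(a)+\ln(1+e^{-w})$ has zero derivative at $a$ and second derivative in $[0,e^{-w}]$. So the conditional means differ by at most $\rv D/2$. The conditional variance of the difference is at most $\rv D$, so the standard deviations differ by at most $\sqrt{\rv D}$.

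The conditional variance of $\ell_{\rv A}(\rvc Z)$ is a sum of $N$ bounded i.i.d.\ terms with mean $v=\E[\rv T^2\sigma(\rv T)\sigma(-\rv T)]$, where $0<v\le V_0$. By the inequalities of Chebyshev and Markov, this variance is at least $Nv/2$ and $\rv D\le Nv/8$, except with probability $O((1+\Delta_N)/N)$. In that case both variances are at least $Nv/8$. The sums of third absolute central moments are at most $\sum_r\rv A_r^3e^{-\rv A_r}$ and $\sum_r\gamma_r^3$, both $O(N)$. Applying the Berry--Esseen theorem to both sums, we see that their conditional CDFs differ by $O((1+\rv D)/\sqrt N)$. After averaging,
\begin{equation}\label{eq:kolm}
\sup_x\big|\Pr[\ell_\gamma(\rvc Z)\le x]-\Pr[\ell_{\rv A}(\rvc Z)\le x]\big|=O\big((1+\Delta_N)/\sqrt N\big).
\end{equation}

Next we count EPs, following \cite[Lemma~47]{ppv}. Let $\rvc Z'$ have the product law $e^{-\ell_\gamma}$. The variance of $\ell_\gamma(\rvc Z')$ is $Nv+o(N)$, by convergence of Riemann sums. By the Berry--Esseen theorem, it falls in any unit interval with probability $O(N^{-1/2})$. Summing over unit intervals gives, for a constant $c_1$ and large $N$,
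\[
G(\vc z)\le\E\big[e^{\ell_\gamma(\rvc Z')}\ind\big(\ell_\gamma(\rvc Z')\le\ell_\gamma(\vc z)\big)\big]\le c_1N^{-1/2}e^{\ell_\gamma(\vc z)}.
\]

Let $x=\ln(c_1M/\sqrt N)$, and let $\zeta$ be an independent standard exponential variable. By \eqref{eq:union}, \eqref{eq:kolm}, the Berry--Esseen theorem and the Lipschitz continuity of $Q$,
\[
\bar\epsilon_{\rm CDF}\le\Pr[\ell_\gamma(\rvc Z)+\zeta\ge N\ln2-x]\le Q\Big(\frac{NI-x}{\sqrt{NV_0}}\Big)+O\Big(\frac{1+\Delta_N}{\sqrt N}\Big).
\]
Solving for $M$ proves the lemma.
\end{IEEEproof}

\begin{lemma}
Under the hypotheses of (a), $\Delta_N=o(\sqrt N)$. Under those of (b), $\Delta_N=O(1)$.
\end{lemma}
\begin{IEEEproof}
(a) Let $\rv B(t)=\#\{r:\rv A_r\le t\}$ and $n(t)=\#\{r:\gamma_r\le t\}$. Writing each square as a double integral, as is done for transport distances in \cite{bobkov}, gives
\[
\rv D\le\sum_r(\rv A_r-\gamma_r)^2=2\iint_{0<t'<t}\big[(\rv B(t')-n(t))^++(n(t')-\rv B(t))^+\big]\,\mathrm dt'\,\mathrm dt .
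\]
The integrand is at most $|\rv B(t)-n(t)|$. Since $|n(t)-N\Psi(t)|\le\min\{1,N(1-\Psi(t))\}$, its mean is at most $2\sqrt{N(1-\Psi(t))}$. The fifth moment makes $t\sqrt{1-\Psi(t)}$ integrable.

If $\Psi(t')<\Psi(t)$, the mean of the integrand tends to zero by Hoeffding's inequality. If $\Psi(t')=\Psi(t)$, the common value is $0$ or $1$ because the support is an interval, and the integrand vanishes almost surely. Dominated convergence gives $\Delta_N/\sqrt N\to0$.

(b) Write $j=N+1-r$ and $x_r=\ln((N+1)/j)$. Then $\gamma_r=f(x_r)$, and we may take $\rv A_r=f(x_r+\eta_r)$, where $x_r+\eta_r$ is the $r$-th smallest of $N$ standard exponential variables. This order statistic has the law of $\sum_{i=j}^N\zeta_i/i$ with i.i.d.\ standard exponential $\zeta_i$. Thus $0\le\E\eta_r\le1/j$, $\var(\eta_r)\le2/j$, and $\E\eta_r^4=O(j^{-2})$.

From $1-e^{-d}\ge d/(1+d)$ for $d\ge0$, we get
\[
e^{-\min(a,a')}(a-a')^2\le|a-a'|\,(1+|a-a'|)\,|e^{-a}-e^{-a'}|.
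\]
The measure $\nu(\mathrm dx)=f'(x)e^{-f(x)}\mathrm dx$ has mass at most one, and
\[
|e^{-\rv A_r}-e^{-\gamma_r}|\le\nu\{x:|x-x_r|\le|\eta_r|\}\le\int\frac{1+j\eta_r^2}{1+j(x-x_r)^2}\,\nu(\mathrm dx).
\]
Also $|\rv A_r-\gamma_r|=O(|\eta_r|)$ and $\E[|\eta_r|(1+|\eta_r|)(1+j\eta_r^2)]=O(j^{-1/2})$. Substituting $y=(N+1)e^{-x}$, we obtain
\[
\Delta_N\le O(1)\cdot\sup_{y>0}\sum_{j\ge1}\frac{j^{-1/2}}{1+j\ln^2(j/y)} .
\]
The terms with $j\notin[y/2,2y]$ sum to at most $\sum_jj^{-3/2}/\ln^22$. The other terms occur only if $y\ge\frac12$, and satisfy $j\ln^2(j/y)\ge(j-y)^2/(8y)$. They sum to at most $\sqrt{2/y}\,(1+\pi\sqrt{8y})\le2+4\pi$.
\end{IEEEproof}

\subsection{Part (c)}

Errors at a fixed rate are governed by the tilted law \eqref{eq:tilt}, and we show that $\Psi^{-1}$ is the wrong compander for that law. Let $g_\rho$ be the quantile function of $|\rv T|$ under $\PP_\rho$, and let $g=g_0=\Psi^{-1}$. The density of the law of $|\rv T|$ under $\PP_\rho$, relative to its law under $\PP$, is proportional to $(\sigma(a)^s+\sigma(-a)^s)^{1+\rho}$. It lies in $[\frac12,2]$, and it is strictly decreasing in $a\ge0$ when $\rho>0$. Define
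\[
F(\mu)=\min_{\lambda\ge0}\Big\{\lambda\mu+\int_0^1\ln(1+e^{-\lambda g(u)})\,\mathrm du\Big\},\qquad
\mu_\rho=\int_0^1g(u)\,\sigma(sg_\rho(u))\,\mathrm du>0,
\]
and put $\tilde R_\rho=\ln2-F(\mu_\rho)$ and $R_\rho=\E_\rho[\imath_\rho]$. For $\mu>0$ the minimum is attained, and $F$ is concave and hence continuous. By dominated convergence, $\tilde R_\rho$ is continuous in $\rho$. With $d(\cdot\|\cdot)$ the binary divergence,
\[
R_\rho-\tilde R_\rho=\min_{\lambda\ge0}\int_0^1d\big(\sigma(sg_\rho(u))\,\big\|\,\sigma(\lambda g(u))\big)\,\mathrm du .
\]

In particular $\tilde R_0=I$. For $\rho>0$ this difference is positive. Otherwise $g_\rho=\beta g$ almost everywhere for some $\beta\ge0$. Then $\beta^j=\E_\rho|\rv T|^j/\E|\rv T|^j\in[\frac12,2]$ for all $j$, so $\beta=1$. This is impossible, because the relative density is strictly decreasing and $|\rv T|$ is not constant.

Under $\PP_\rho^N$, $N^{-1}\sum_r\gamma_r\rv Z_r\to\mu_\rho$ in probability. Indeed, its variance given $\rvc Y$ is $O(1/N)$. Its conditional mean is $\int_0^1\gamma_{\lceil Nu\rceil}\sigma(s\rv A_{\lceil Nu\rceil})\,\mathrm du$, whose integrand is bounded in $L^2$ and, almost surely, converges almost everywhere to $g\,\sigma(sg_\rho)$.

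For a uniformly random EP, the normalized cumulant generating function of $\sum_r\gamma_rz_r$ tends to $\int_0^1\ln((1+e^{\theta g(u)})/2)\,\mathrm du$. This limit is finite and differentiable for all real $\theta$. The G\"artner--Ellis theorem \cite[Thm.~2.3.6]{dz} then shows that, for $\mu>0$, at least $e^{NF(\mu)-o(N)}$ EPs have $\sum_r\gamma_rz_r<N\mu$.

Hence, for each $\eta>0$, with $\PP_\rho^N$-probability tending to one,
\[
(G(\rvc Z)-1)2^{-N}\ge e^{-N(\tilde R_\rho+\eta)}\quad\text{and}\quad
\ln\frac{\mathrm d\PP_\rho^N}{\mathrm d\PP^N}\le N\big(E_0(\rho)-\rho R_\rho+\eta\big).
\]
Changing measure in \eqref{eq:lower} and letting $\eta\to0$ gives
\begin{equation}\label{eq:expo}
\limsup_{N\to\infty}-\frac1N\ln\bar\epsilon_{\rm CDF}\le E_0(\rho)-\rho R_\rho+(\tilde R_\rho-R)^+ .
\end{equation}
If $\tilde R_1\ge R$, take $\rho=1$. Otherwise, since $\tilde R_0=I>R$, take $\rho\in(0,1)$ with $\tilde R_\rho=R$. In both cases the right side of \eqref{eq:expo} equals $E_0(\rho)-\rho R-\rho(R_\rho-\tilde R_\rho)$, which is smaller than $E_r(R)$.

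\section{Supporting Lemmas}\label{app:support}

\begin{lemma}\label{lem:bracket}
There is an absolute constant $K$ with the following property. For every finite set $J$ of integers and every integer $k\ge1$, there are at most $e^{Kk}$ vectors in $\mathbb R^J$ such that, for each nonincreasing $\vc v\in[0,1]^J$, one of them, $\vc h$, satisfies $h_r\ge v_r$ on $J$ and $\sum_{r\in J}(h_r-v_r)^2\le|J|/k^2$.
\end{lemma}
\begin{IEEEproof}
By \cite[Thm.~2.7.5]{vdvw}, for every probability measure on $\mathbb R$, the monotone functions into $[0,1]$ are covered by at most $e^{K/\varepsilon}$ brackets of $L^2$ width $\varepsilon$, with $K$ absolute. For nonempty $J$, take the uniform measure on $J$ and $\varepsilon=1/k$, and keep the upper ends of the brackets.
\end{IEEEproof}

\begin{lemma}\label{lem:poisson}
The mean of a nonnegative function of an i.i.d.\ sample of size $N$ is at most $e\sqrt N$ times its mean when the sample size is Poisson with mean $N$. A Poisson variable of mean $\mu$ takes no value with probability above $\mu^{-1/2}$.
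\end{lemma}
\begin{IEEEproof}
By Stirling's bounds, the Poisson sample size equals $N$ with probability at least $1/(e\sqrt N)$, which gives the first claim. The second is trivial for $\mu<1$. For $\mu\ge1$, the mode $j=\lfloor\mu\rfloor\ge\mu/2$ has probability at most $j^je^{-j}/j!\le(2\pi j)^{-1/2}\le\mu^{-1/2}$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{grand} K. R. Duffy, J. Li, and M. M\'edard, ``Capacity-achieving guessing random additive noise decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~7, 2019.
\bibitem{sgrand} A. Solomon, K. R. Duffy, and M. M\'edard, ``Soft maximum likelihood decoding using GRAND,'' in \emph{Proc. IEEE ICC}, 2020.
\bibitem{orb} K. R. Duffy, W. An, and M. M\'edard, ``Ordered reliability bits guessing random additive noise decoding,'' \emph{IEEE Trans. Signal Process.}, vol.~70, 2022.
\bibitem{almost} M. Liu, Y. Wei, Z. Chen, and W. Zhang, ``ORBGRAND is almost capacity-achieving,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~5, 2023.
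\bibitem{source} Z. Li and W. Zhang, ``ORBGRAND is exactly capacity-achieving via rank companding,'' arXiv:2512.00347.
\bibitem{finite} Z. Li and W. Zhang, ``A finite-blocklength analysis for ORBGRAND,'' arXiv:2603.07526.
\bibitem{abandon} Z. Li and W. Zhang, ``Finite-blocklength analysis of soft-information GRAND with abandonment,'' arXiv:2612.44571.
\bibitem{wan} L. Wan and W. Zhang, ``Performance analysis and optimal design of ORB-type GRAND algorithms,'' arXiv:2606.28030.
\bibitem{miyamoto} H. K. Miyamoto and S. Yang, ``Universal decoding over finite-state additive channels via noise guessing,'' arXiv:2501.12971.
\bibitem{razeghi} B. Razeghi, ``Soft GRAND under channel uncertainty: Minimax posterior-envelope ordering and Gallager-exponent preservation,'' arXiv:2609.29688.
\bibitem{feder} M. Feder and A. Lapidoth, ``Universal decoding for channels with memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~5, 1998.
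\bibitem{barron} A. R. Barron and T. M. Cover, ``Minimum complexity density estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~4, 1991.
\bibitem{vdvw} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{kotlowski} W. Kot{\l}owski, W. M. Koolen, and A. Malek, ``Online isotonic regression,'' in \emph{Proc. COLT}, 2016.
\bibitem{merhav} N. Merhav and M. Feder, ``A strong version of the redundancy-capacity theorem of universal coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~3, 1995.
\bibitem{hajek} J. H\'ajek, ``Asymptotic sufficiency of the vector of ranks in the Bahadur sense,'' \emph{Ann. Statist.}, vol.~2, no.~1, 1974.
\bibitem{gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{ppv} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, 2010.
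\bibitem{caire} G. Caire, G. Taricco, and E. Biglieri, ``Bit-interleaved coded modulation,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~3, 1998.
\bibitem{verdu} S. Verd\'u and T. S. Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~4, 1994.
\bibitem{bobkov} S. Bobkov and M. Ledoux, ``One-dimensional empirical measures, order statistics, and Kantorovich transport distances,'' \emph{Mem. Amer. Math. Soc.}, vol.~261, 2019.
\bibitem{dz} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd~ed. Springer, 1998.
\end{thebibliography}

\end{document}
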